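# A short proof of the consistency of localised pruning for multiscale change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Localised pruning, due to Cho and Kirch, selects change points from a set of candidates by comparing values of the Schwarz criterion on adaptively chosen intervals. Its consistency under multiscale changes, heavy tails and serial dependence was established through a long analysis of CUSUM statistics. We give a short and elementary proof with the same assumptions and localisation rate. We show that the inner pruning routine returns an exact minimiser of the local criterion, and we describe this minimiser by comparing its fitted step function with a few explicit competitors. The main competitor reuses, on each segment, the best level already fitted there. It is pointwise no worse than the fit and needs only one jump per change, which excludes duplicates and false positives at once.

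## 1 Introduction

Information criteria have been used to estimate the number of mean changes in a time series at least since Yao (1988). They can be minimised over all segmentations, or used to choose among the candidates found by a scanning method such as the moving sum (MOSUM) procedure of Eichinger and Kirch (2018). Scanning at many scales finds both short, large changes and long, small ones, but it also produces redundant and spurious candidates.

Cho and Kirch (2022), henceforth CK, introduced *localised pruning* to remove these. Their main theorem states that the method recovers the number of change points and retains the accuracy of the best candidates, up to an arbitrarily slowly diverging factor. The number of changes may diverge, and the errors may be dependent and heavy-tailed.

The original proof computes the exact effect of inserting, deleting or moving a candidate. Each operation refits the adjacent means, and the adjacent intervals may extend over other change points, so many remainder terms must be controlled. In this paper we never refit: a minimiser must beat *every* step function with admissible jumps, so the levels of a competitor can be chosen for convenience.

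### 1.1 Main contributions

We prove Theorems 3.1 and 3.3 and Corollary 3.2 of CK without using any of their auxiliary results. The argument has four ingredients.

(a) **Moving the truth onto the candidates.** We shift each true jump to a nearby candidate and count the discrepancy as noise.

(b) **The best fitted level.** One comparison shows that a minimiser has at most one jump per change and no other jumps.

(c) **Localisation with fixed levels.** Moving a jump without altering the two levels reduces localisation to a bound on one sample mean.

(d) **Pruning is exact minimisation.** The restricted search of the inner algorithm contains every unrestricted minimiser of the local criterion. A single invariant then handles the outer algorithm.

Section 2 gives the model and discusses earlier proofs. Section 3 describes the algorithm and states the results, and Section 4 treats MOSUM candidates. Section 5 concludes. Section 6 derives the theorems from two propositions, which are proved in the Appendix.

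#### Notations

Intervals are sets of integers. For an interval $I$, we write $|I|$ for its cardinality, $\bar X_I$ for the sample mean over $I$, and $\|g\|_I^2=\sum_{t\in I}g_t^2$. The jump set of a vector $g$ is $J(g)=\{a: g_a\ne g_{a+1}\}$. Result numbers in CK refer to the arXiv version of July 2020.

## 2 Multiscale change point analysis

### 2.1 The change point model

We observe
$$
X_t=f_t+\varepsilon_t,\qquad f_t=\mu_j\quad\text{for }\theta_j<t\le\theta_{j+1},\tag{1}
$$
where $0=\theta_0<\theta_1<\dots<\theta_{q_n}<\theta_{q_n+1}=n$. Put
$$
\Theta=\{\theta_1,\dots,\theta_{q_n}\},\qquad d_j=\mu_j-\mu_{j-1},\qquad \delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j).
$$
All these quantities may depend on $n$, subject to $\max_j|d_j|=O(1)$. Let $D_n=\min_j d_j^2\delta_j$, with $D_n=\infty$ if $q_n=0$.

### 2.2 Main assumptions

Denote the error sums anchored at $\theta_j$ by
$$
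Z_j^-(\ell)=\sum_{t=\theta_j-\ell+1}^{\theta_j}\varepsilon_t,\qquad Z_j^+(\ell)=\sum_{t=\theta_j+1}^{\theta_j+\ell}\varepsilon_t .
$$

**Assumption 2.1 (Errors).** The errors are ergodic and centred, with $0<c\le \mathsf{Var}(\varepsilon_t)\le C<\infty$.

(a) For some $\omega_n$ with $\sqrt{\log n}=O(\omega_n)$, with probability tending to one, $|\sum_{t\in I}\varepsilon_t|\le\omega_n\sqrt{|I|}$ for all intervals $I\subset(0,n]$.

(b) For any sequences $1\le a_n,b_n\le D_n$, with probability tending to one, for all $j$ and $1\le\ell\le\delta_j$,
$$
|Z_j^\pm(\ell)|\le\frac{\omega_n^{(1)}|d_j|\,\ell}{\sqrt{a_n}}\quad\text{if }d_j^2\ell\ge a_n,\qquad
|Z_j^\pm(\ell)|\le\frac{\omega_n^{(2)}\sqrt{b_n}}{|d_j|}\quad\text{if }d_j^2\ell\le b_n.\tag{2}
$$

Ergodicity is used only to ensure that $\mathsf P(cn/2\le\|\varepsilon\|^2\le2Cn)\to1$. We write $\bar\omega_n=\max(\omega_n^{(1)},\omega_n^{(2)})$. Since (a) implies (b) with both rates equal to $\omega_n$, we may take $\bar\omega_n\le\omega_n$.

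**Assumption 2.2 (Size of changes).** $\omega_n^2/D_n\to0$.

### 2.3 Comparison with the existing literature

We know of no proof of the consistency of localised pruning other than that of CK. Table 1 compares the two arguments.

**Table 1.** The tasks in the two proofs.

| Task | CK | This paper |
|---|---|---|
| Detection | CUSUM formulas with terms for neighbouring changes (Lemma D.1, Proposition 7.1) | Comparison on one segment |
| Duplicates and false positives | Case distinctions (Propositions 7.1–7.2) | Best fitted level |
| Localisation | Two cases, one with a seven-term expansion (Proposition 7.3) | One sample mean |
| Inner algorithm | Four-stage modification of a candidate subset | Minimisers are admissible |
| Outer algorithm | Cases by degree of detectability | One invariant |

Unrestricted penalised least squares has been studied more widely. Yao (1988), Yao and Au (1989) and Boysen et al. (2009) prove consistency for a fixed number of changes. Wang et al. (2020) classify fitted segments by the number of changes they contain, and Zheng et al. (2022) split the data into regions with at most one change. Both obtain logarithmic localisation rates for the mean. Verzelen et al. (2023) obtain optimal rates for independent sub-Gaussian errors with a multiscale penalty. None of these results covers the pruning algorithm.

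Several of our tools come from this literature. Bounding a residual sum of squares by refining the partition, and localising by moving one estimator to the true position, appear in Yao and Au (1989). Verzelen et al. (2023) note that a true segment contains at most two fitted jumps. Lin et al. (2016) deduce detection from squared error bounds. Weinmann et al. (2015), studying the $L^1$-Potts functional, replace several jumps in an interval by one while keeping the boundary values. Our main comparison is a replacement of this kind. The feature we have not found elsewhere is the choice of its endpoints at the points of smallest error.

## 3 Localised pruning via Schwarz criterion

### 3.1 Methodology

We recall the procedure of CK. Its input is a candidate set $\mathcal K\subset(0,n)$, in which each $k$ carries a detection interval $(k-G_L(k),k+G_R(k)]$. Let $\mathrm{RSS}(\mathcal A)$ be the minimum of $\|X-g\|^2$ over $g\in\mathbb R^n$ with $J(g)\subset\mathcal A$.

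A *local problem* consists of integers $0\le s<e\le n$, local candidates $\mathcal D\subset\mathcal K\cap(s,e)$ and a background $\mathcal B\subset\mathcal K\setminus(s,e)$. For $\mathcal A\subset\mathcal D$, set
$$
R(\mathcal A)=\mathrm{RSS}(\mathcal A\cup\mathcal B\cup\{s,e\}),\qquad
\mathrm{SC}(\mathcal A)=\frac n2\log\frac{R(\mathcal A)}n+(|\mathcal A|+|\mathcal B|)\,\xi_n.\tag{3}
$$
The observations outside $(s,e]$ contribute to $R(\mathcal A)$ an amount $R_0$ that does not depend on $\mathcal A$.

**Assumption 3.1 (Penalty).** $\omega_n^2/\xi_n\to0$ and $\xi_n/D_n\to0$.

#### 3.1.1 Outer algorithm (LocAlg)

Start with the active set $\mathcal C=\mathcal K$ and the accepted set $\widehat\Theta=\emptyset$. Repeat the following until $\mathcal C$ is empty, then return $\widehat\Theta$.

**Step 1.** Choose $k_\circ\in\mathcal C$. The rule for this choice plays no role here.

**Step 2.** Let $s$ be the largest $k<k_\circ$ that either lies in $\widehat\Theta\cup\{0\}$, or lies in $\mathcal C$ and satisfies $k_\circ-k\ge G_R(k)+G_L(k_\circ)$. Define $e>k_\circ$ symmetrically, with $n$ in place of $0$.

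**Step 3.** Apply PrunAlg with $\mathcal D=\mathcal C\cap(s,e)$ and $\mathcal B=\widehat\Theta\cup(\mathcal C\setminus\mathcal D)$, obtaining $\widehat{\mathcal A}$.

**Step 4.** Remove $k_\circ$ from $\mathcal C$. If $\widehat{\mathcal A}\ne\emptyset$, also remove the candidates

- in $[\min\widehat{\mathcal A},\max\widehat{\mathcal A}]$;
- in $(s,\min\widehat{\mathcal A})$, provided that $s\in\widehat\Theta\cup\{0\}$;
- in $(\max\widehat{\mathcal A},e)$, provided that $e\in\widehat\Theta\cup\{n\}$.

Finally, add $\widehat{\mathcal A}$ to $\widehat\Theta$.

#### 3.1.2 Inner algorithm (PrunAlg)

**(C1)** Let $\mathcal F$ consist of the sets $\mathcal A\subset\mathcal D$ such that $\mathrm{SC}(\mathcal A'\cup\{k\})>\mathrm{SC}(\mathcal A')$ whenever $\mathcal A\subset\mathcal A'\subset\mathcal D$ and $k\in\mathcal D\setminus\mathcal A'$. Put $m^*=\min_{\mathcal A\in\mathcal F}|\mathcal A|$.

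**(C2)** Call a set *admissible* if it is obtained from some $\mathcal A'\in\mathcal F$ with $|\mathcal A'|\le m^*+2$ by deleting its first element, its last element, both or neither. Return an admissible set with the smallest SC.

Ties may be broken in any way. For $(s,e)=(0,n)$, CK also consider the simpler rule **(C2′)**, which minimises SC over the members of $\mathcal F$ of cardinality $m^*$.

### 3.2 Consistency of the localised pruning algorithm

**Assumption 3.2 (Candidates).**

(a) For some $\rho_n\ge1$ with $\bar\omega_n^2=O(\rho_n)$ and $\rho_n=O(\omega_n^2)$,
$$\mathsf P\Big(\max_j\min_{k\in\mathcal K}d_j^2|k-\theta_j|\le\rho_n\Big)\to1.$$

(b) $\omega_n^2|\mathcal K|/n\to0$.

Let $\nu_n\to\infty$ arbitrarily slowly, and in particular so that $\rho_n\nu_n=o(\xi_n)$. A candidate $k$ is *acceptable* for $\theta_j$ if $d_j^2|k-\theta_j|\le\rho_n\nu_n$. For constants $0<c^*<C^*$, define
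$$
\begin{aligned}
\Theta^{(s,e)}&=\{\theta_j: d_j^2\min(\theta_j-s,e-\theta_j)\ge C^*\xi_n\},\\
\bar\Theta^{(s,e)}&=\{\theta_j: d_j^2\min(\theta_j-s,e-\theta_j)\ge c^*\xi_n\}.
\end{aligned}
$$

**Theorem 3.1.** Let Assumptions 2.1, 2.2, 3.1 and 3.2 hold, and fix $C_0\ge3C$. There are $c^*,C^*$, depending only on $c,C,C_0$, for which the following holds with probability tending to one, simultaneously for all $0\le s<e\le n$. Apply PrunAlg to $\mathcal D=\mathcal K\cap(s,e)$, with the background $\mathcal K\setminus\mathcal D$ or any other background for which $R_0\le C_0n$. Then its output minimises SC over all subsets of $\mathcal D$, and

(a) each $\theta_j\in\Theta^{(s,e)}$ has exactly one acceptable candidate in the output;

(b) each $\theta_j\in\bar\Theta^{(s,e)}\setminus\Theta^{(s,e)}$ has at most one;

(c) the output has no further elements.

**Corollary 3.2.** Under the same assumptions, apply (C1) and (C2′) to $\mathcal K$ on $(0,n]$. With probability tending to one, the output consists of exactly one acceptable candidate for each change point.

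The outer algorithm also needs a condition on the detection intervals.

**Assumption 3.3 (Detection intervals).** For some $\gamma_n\to\infty$, with probability tending to one, every $\theta_j$ has an acceptable candidate $\check k_j$ with $d_j^2\min\{G_L(\check k_j),G_R(\check k_j)\}\ge\gamma_n\xi_n$.

**Theorem 3.3.** Under Assumptions 2.1, 2.2 and 3.1–3.3, the output $\{\widehat\theta_1<\dots<\widehat\theta_{\widehat q_n}\}$ of LocAlg satisfies
$$
\mathsf P\Big(\widehat q_n=q_n\ \text{ and }\ \max_{1\le j\le q_n}d_j^2|\widehat\theta_j-\theta_j|\le11\rho_n\nu_n\Big)\to1 .
$$

This is the main theorem of CK. In their notation $\nu_n$ may change between occurrences, so it absorbs the factor $11$.

*Remark 3.1.* Our statements make two points explicit.

(a) The normalisation $\rho_n\ge1$ is implicit in CK, whose proof uses (2) with $b_n=\rho_n$. Their proof also treats $s$ and $e$ as segment boundaries, as (3) does.

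(b) CK leave the background in Theorem 3.1 unspecified, and their Lemma D.3 uses that $f$ has bounded range. In that case $R_0\le2\|\varepsilon\|^2+2n(\max f-\min f)^2=O(n)$, so our statement covers every background. Bounded jumps do not imply bounded range, however, and without it some restriction is necessary. Take a staircase with unit jumps at spacing $\sqrt n$, i.i.d. Gaussian errors, $\mathcal K=\Theta$, $\xi_n=\log^2n$, $(s,e)=(0,\theta_2)$ and $\mathcal B=\emptyset$. Then $R_0$ is of order $n^2$ and $\theta_1$ is rejected. We show that $R_0\le3Cn$ throughout LocAlg, so Theorem 3.3 needs no bound on the range.

## 4 Candidate generation

This section is not needed for the results above. It shows that the MOSUM candidates of CK can also be handled briefly.

The bandwidths are the Fibonacci multiples of some $G_0$, up to a cut-off. For each pair $(G,G')$ of bandwidths whose ratio lies within fixed bounds, the detector is
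$$
T_b=\sqrt{\frac{GG'}{G+G'}}\,\big(\bar X_{(b-G,b]}-\bar X_{(b,b+G']}\big).
$$
Fix $\eta\in(0,1)$. A point $k$ becomes a candidate if it is the leftmost maximiser of $|T_b|$ over $k-\eta G\le b\le k+\eta G'$, and $|T_k|$ exceeds a threshold of size $O(\sqrt{\log n})$.

**Proposition 4.1.** Let Assumptions 2.1 and 2.2 hold, and let $\omega_n^2/G_0\to0$. Suppose that each $j$ has a bandwidth $G(j)$ with $2G(j)\le\delta_j$ and $d_j^2G(j)\ge c_MD_n$, for a fixed $c_M>0$. Suppose also that the first bound in (2) holds for the sums anchored at $\theta_j\pm G(j)$. Then Assumption 3.2 holds with $\rho_n=\max(1,25\bar\omega_n^2)$.

Under Assumptions 3.1 and 3.3, the two-stage procedure is therefore consistent with localisation rate $\nu_n\max(1,\bar\omega_n^2)$. CK display this rate in their Theorem 4.3 with $\omega_n^{(1)}$ alone; in all their examples $\omega_n^{(1)}=\omega_n^{(2)}$.

## 5 Conclusions and outlook

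Localised pruning is consistent because each call of the inner algorithm solves a penalised least squares problem exactly, and the outer algorithm keeps a suitable candidate for every change it has not yet found. The proof uses the errors only through partial sums and their total sum of squares. It needs no formula for refitted parameters, which may make it a useful starting point for other loss functions.

## 6 Main proofs

We drop the subscript $n$. Let $r=r_n$ be a deterministic sequence with $\max(1,64\bar\omega^2)\le r=o(\xi)$. By Assumption 2.1 with $a_n=b_n=r$, with probability tending to one,
$$
cn/2\le\|\varepsilon\|^2\le2Cn,\qquad\Big|\sum_{t\in I}\varepsilon_t\Big|\le\omega\sqrt{|I|}\quad\text{for all intervals }I,\tag{4}
$$
$$
|d_jZ_j^\pm(\ell)|\le\tfrac18\max(r,d_j^2\ell)\quad\text{for all }j\text{ and }0\le\ell\le\delta_j.\tag{5}
$$
In this section and Appendix A we argue deterministically on this event, for large $n$. All $o(\cdot)$ terms are uniform over indices, intervals and candidate subsets. We may assume $\mathcal K\neq\emptyset$. If $q\ge1$, then $qD\le\sum_jd_j^2\delta_j=O(n)$, so in all cases $q\xi=o(n)$.

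Call $k$ *close* to $\theta_j$ if $d_j^2|k-\theta_j|\le11r$. This implies $|k-\theta_j|\le\delta_j/4$, so close points are ordered in the same way as their change points. A *reference system* is a choice of one candidate $k_j$ close to each $\theta_j$, together with $k_0=0$ and $k_{q+1}=n$. It satisfies
$$
d_j^2\min(k_j-k_{j-1},k_{j+1}-k_j)\ge D/2.\tag{6}
$$

Define $\tilde f_t=\mu_j$ for $t\in(k_j,k_{j+1}]$. Then $f-\tilde f$ is supported on the $q$ disjoint stretches between $k_j$ and $\theta_j$, each of which contributes at most $11r$ to $\|f-\tilde f\|^2$. Hence
$$
\|X-\tilde f\|^2\le\big(\|\varepsilon\|+\sqrt{11qr}\big)^2\le3Cn.\tag{7}
$$
In particular, $R_0\le3Cn$ whenever $\mathcal B$ contains those of $k_1,\dots,k_q$ that lie outside $(s,e)$.

A local problem is *regular* for a reference system if $R_0\le C_0n$, and every $k_j\in(s,e)$ belongs to $\mathcal D$ and satisfies $d_j^2|k_j-\theta_j|\le r$. Put
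$$
\Delta_j=d_j^2\min(k_j-s,e-k_j),\qquad c_1=2c/3,\qquad C_1=2C_0+8C.
$$
A *minimiser* always means a minimiser of SC over all subsets of $\mathcal D$.

**Proposition 6.1.** In a regular problem, every minimiser has the form $\{\hat k_j:j\in\mathcal L\}$, where $\hat k_j$ is close to $\theta_j$ and
$$
\{j:\Delta_j\ge80C_1\xi\}\subset\mathcal L\subset\{j:\Delta_j\ge c_1\xi/2\}.
$$

**Proposition 6.2.** In a regular problem, PrunAlg returns a minimiser. If $(s,e)=(0,n)$, so does the rule (C2′).

### 6.1 Proof of Theorem 3.1 and Corollary 3.2

Take $r=\max(\rho,64\bar\omega^2)=O(\rho)$. By Assumption 3.2, with probability tending to one there is a reference system with $d_j^2|k_j-\theta_j|\le\rho$ for all $j$. By (7), all the local problems in the theorem are regular for it.

Each $\Delta_j$ differs from $d_j^2\min(\theta_j-s,e-\theta_j)$ by at most $\rho=o(\xi)$. Since $11r\le\rho\nu=o(D)$, a candidate close to $\theta_j$ is acceptable for $\theta_j$ and for no other change point. The two propositions now give the theorem with $c^*=c_1/4$ and $C^*=81C_1$. They also give the corollary, because $\Delta_j\ge D/2$ for all $j$ when $(s,e)=(0,n)$. ∎

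### 6.2 Proof of Theorem 3.3

Take $r=\rho\nu$ and $C_0=3C$, and work also on the event in Assumption 3.3. We claim that between iterations the indices $1,\dots,q$ split into *settled* and *pending* ones, such that

- $\widehat\Theta$ consists of exactly one point close to $\theta_j$ for each settled $j$;
- $\check k_j\in\mathcal C$ for each pending $j$.

Initially all indices are pending. Suppose that the claim holds before an iteration. Let $k_j$ be the accepted point if $j$ is settled, and $\check k_j$ if $j$ is pending. Step 2 ensures that $\widehat\Theta\cap(s,e)=\emptyset$. So the reference points in $(s,e)$ are pending and belong to $\mathcal D$, and the others among $k_1,\dots,k_q$ belong to $\mathcal B$. The problem is therefore regular, and $\widehat{\mathcal A}=\{\hat k_j:j\in\mathcal L\}$ as in Proposition 6.1. Every $j\in\mathcal L$ has $\Delta_j>0$ and so was pending. Declare these indices settled.

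It remains to show that Step 4 does not remove $k_j$ for a pending $j\notin\mathcal L$. Only points of $(s,e)$ are removed, so let $k_j\in(s,e)$. We have $\Delta_j<80C_1\xi$, and by symmetry we may suppose that
$$d_j^2(k_j-s)<80C_1\xi.$$
Then (6) gives $k_{j-1}<s<k_j$. Consequently $s\notin\widehat\Theta\cup\{0\}$. Also, every index in $\mathcal L$ exceeds $j$, so $\widehat{\mathcal A}$ lies strictly to the right of $k_j$. Thus $k_j$ can be removed only if $k_j=k_\circ$. In that case Step 2 gives $G_L(k_j)\le k_j-s$, contradicting Assumption 3.3. The claim follows.

Each iteration removes $k_\circ$, so the algorithm terminates. At that time $\mathcal C=\emptyset$, and hence every index is settled. ∎

# Appendix

## A Proofs of the propositions in Section 6

### A.1 Auxiliary lemmas

Put $w=\omega+\sqrt{22r}$, so that $w^2=o(\xi)$.

**Lemma A.1.** For any reference system and any interval $I\subset(k_j,k_{j+1}]$, we have $\sqrt{|I|}\,|\bar X_I-\mu_j|\le w$.

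*Proof.* The interval meets at most two of the stretches on which $f\ne\tilde f$, so $\|f-\tilde f\|_I^2\le22r$. Apply the Cauchy–Schwarz inequality and (4). ∎

**Lemma A.2.** In a regular problem, $R(\mathcal A)\ge cn/3$ for all $\mathcal A\subset\mathcal D$. If $\mathcal A$ is a minimiser or belongs to $\mathcal F$, then $\lambda=2\xi R(\mathcal A)/n$ lies in $[c_1\xi,C_1\xi]$, and for $\mathcal A'\subset\mathcal D$,
$$
\mathrm{SC}(\mathcal A)\le\mathrm{SC}(\mathcal A')\quad\Longrightarrow\quad R(\mathcal A)+\lambda|\mathcal A|\le R(\mathcal A')+\lambda|\mathcal A'|.\tag{8}
$$

*Proof.* Refining the partition and using (4), Assumption 3.2(b) and $q\xi=o(n)$, we obtain
$$
R(\mathcal A)\ge\mathrm{RSS}(\mathcal K\cup\Theta\cup\{s,e\})\ge\|\varepsilon\|^2-(|\mathcal K|+q+3)\,\omega^2\ge cn/3 .
$$
Let $\mathcal A^+$ be $\mathcal A$ together with the reference points in $(s,e)$. Under either hypothesis $\mathrm{SC}(\mathcal A)\le\mathrm{SC}(\mathcal A^+)$, so by (7),
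$$
R(\mathcal A)\le\exp(2q\xi/n)\,R(\mathcal A^+)\le(1+o(1))(C_0+3C)n\le C_1n/2 .
$$
Finally, (8) follows from $\log x\le x-1$ with $x=R(\mathcal A')/R(\mathcal A)$. ∎

For the next two proofs, shift the indices so that the reference points in $(s,e)$ are $k_1<\dots<k_N$. They cut $(s,e]$ into segments $S_0,\dots,S_N$, with $\tilde f=\mu_i$ on $S_i$. Call $S_0$ and $S_N$ *outer* and the other segments *inner*. By (6), for $1\le j\le N$ and $i\in\{j-1,j\}$,
$$
d_j^2|S_i|\ge D/2\quad\text{if }S_i\text{ is inner},\qquad d_j^2|S_i|\ge\Delta_j\quad\text{if }S_i\text{ is outer}.\tag{9}
$$

### A.2 Proof of Proposition 6.1

All vectors in this proof are restricted to $(s,e]$. Let $\mathcal A$ be a minimiser, $\hat f$ its least squares fit, and $\lambda$ as in Lemma A.2. By (8), every $g$ with $J(g)\subset\mathcal D$ satisfies
$$
\|X-\hat f\|^2+\lambda|\mathcal A|\le\|X-g\|^2+\lambda|J(g)|.\tag{10}
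$$
Taking $g=\hat f$ shows that $J(\hat f)=\mathcal A$.

Suppose that $\hat f-g$ is constant on each of $p$ disjoint intervals, each contained in a segment, and vanishes elsewhere. Expanding (10) around $\tilde f$, and then using Lemma A.1 and Cauchy–Schwarz, gives
$$
\|\hat f-\tilde f\|^2-\|g-\tilde f\|^2+\lambda\big(|\mathcal A|-|J(g)|\big)\le2\langle X-\tilde f,\hat f-g\rangle\le2w\sqrt p\,\|\hat f-g\|.\tag{11}
$$

**Step 1: The error on one segment.** Suppose that $\hat f$ has $p$ constant pieces on $S_i$, and put $y=\|\hat f-\tilde f\|_{S_i}$. Let $g=\mu_i$ on $S_i$ and $g=\hat f$ elsewhere. This removes $p-1$ jumps and creates at most two, both at reference points. By (11),
$$
y^2+\lambda(p-3)\le2w\sqrt p\,y\le y^2/2+2w^2p .
$$
Since $w^2=o(\lambda)$, it follows that
$$
p\le3\qquad\text{and}\qquad\|\hat f-\tilde f\|_{S_i}^2\le5\lambda.\tag{12}
$$
If $N=0$, no jump is created, so $p-3$ can be replaced by $p-1$. This forces $\mathcal A=\emptyset$, as required. From now on let $N\ge1$.

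**Step 2: At most one jump per change.** Choose $t_i\in S_i$ minimising $|\hat f_t-\mu_i|$, and call the minimum $\beta_i$. Then
$$
\beta_i^2|S_i|\le\|\hat f-\tilde f\|_{S_i}^2\le5\lambda.\tag{13}
$$
Put $u_i=\hat f_{t_i}$ if $S_i$ is inner, and $u_i=\mu_i$ if it is outer. In both cases,
$$
|u_i-\mu_i|\le|\hat f_t-\mu_i|\quad\text{for all }t\in S_i.\tag{14}
$$
For $1\le j\le N$, let the window $W_j$ be $[t_{j-1},t_j]$, extended leftwards to $s+1$ if $j=1$ and rightwards to $e$ if $j=N$. The sets $\mathcal A_j=\{a\in\mathcal A:a,a+1\in W_j\}$ partition $\mathcal A$.

Fix $j$. Let $g=u_i$ on $W_j\cap S_i$ for $i=j-1,j$, and $g=\hat f$ elsewhere. At each end of the window, either the domain ends or $g$ agrees with $\hat f$. Hence $J(g)\subset(\mathcal A\setminus\mathcal A_j)\cup\{k_j\}$. By (14), $|g-\tilde f|\le|\hat f-\tilde f|$ pointwise. Moreover, if $S_{j-1}$ or $S_j$ is outer, then $g=\tilde f$ on all of it.

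By (12), we can apply (11) with $p\le6$ and $\|\hat f-g\|\le2\sqrt{10\lambda}$. Its right-hand side is then $o(\lambda)$, so
$$
\lambda(|\mathcal A_j|-1)+\sum_{i\in\{j-1,j\}\cap\{0,N\}}\|\hat f-\tilde f\|_{S_i}^2\le o(\lambda).\tag{15}
$$
In particular $|\mathcal A_j|\le1$. Put $\mathcal L=\{j:\mathcal A_j\ne\emptyset\}$.

**Step 3: Detection and localisation.** We show that $\mathcal A_j$ consists of a point close to $\theta_j$ whenever
$$
\max(\beta_{j-1},\beta_j)\le|d_j|/4.\tag{16}
$$
By (9) and (13), this condition holds if $\Delta_j\ge80C_1\xi$.

Under (16), the levels $v_-=\hat f_{t_{j-1}}$ and $v_+=\hat f_{t_j}$ differ. So $\mathcal A_j=\{a\}$, and on $W_j$ the fit equals $v_-$ up to $a$ and $v_+$ afterwards. If $a=k_j$, we are done. By symmetry, suppose that $a>k_j$, and put $I=(k_j,a]\subset S_j$.

Replacing $v_-$ by $v_+$ on $I$ moves the jump to $k_j$. Hence (10) gives $|\bar X_I-v_-|\le|\bar X_I-v_+|$. By (16), $v_+-v_-$ has the sign of $d_j$, and the midpoint of $v_-$ and $v_+$ is within $|d_j|/4$ of $\mu_j-d_j/2$. Therefore
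$$
|\bar X_I-\mu_j|\ge|d_j|/4 .
$$
Lemma A.1 now gives $d_j^2|I|\le16w^2=o(D)$, so $|a-\theta_j|\le\delta_j$.

Let $x=d_j^2|a-\theta_j|$, and suppose that $x>r$. On $I$, the difference $f_t-\mu_j$ vanishes except at no more than $r/d_j^2$ points, where it equals $-d_j$. The sum of the errors over $I$ is a sum or difference of two sums anchored at $\theta_j$, of lengths $|k_j-\theta_j|$ and $|a-\theta_j|$. Thus (5) yields
$$
\frac{x-r}4\le\frac{d_j^2|I|}4\le|d_j|\,\Big|\sum_{t\in I}(X_t-\mu_j)\Big|\le r+\frac r8+\frac x8 .
$$
Hence $x\le11r$, as required.

**Step 4: Changes near the boundary.** It remains to prove that every $j\in\mathcal L$ satisfies $\Delta_j\ge\lambda/2$ and (16). For an inner segment $S_i$ with $i\in\{j-1,j\}$, we already have $\beta_i=o(|d_j|)$ by (9) and (13).

Suppose that $j\in\mathcal L$ and $\Delta_j<\lambda/2$. By (6) and symmetry, we may take $j=1$ and $d_1^2|S_0|<\lambda/2$. Let $g=u_1$ on all of $W_1$ and $g=\hat f$ elsewhere. This removes one jump and, by (14), does not increase the error outside $S_0$. Whether $S_1$ is inner or outer, $u_1-\mu_1=o(|d_1|)$, so
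$$
\|g-\tilde f\|_{S_0}^2=(u_1-\mu_0)^2|S_0|\le(1+o(1))\lambda/2 .
$$
Again $p\le6$ and $\|\hat f-g\|=O(\sqrt\lambda)$. Thus (11) gives $\lambda/2\le o(\lambda)$, a contradiction.

Hence $\Delta_j\ge\lambda/2\ge c_1\xi/2$ for all $j\in\mathcal L$. For an outer segment $S_i$ with $i\in\{j-1,j\}$, (13) and (15) give $\beta_i^2|S_i|=o(\lambda)$, while $d_j^2|S_i|\ge\lambda/2$ by (9). So $\beta_i=o(|d_j|)$ here too, and (16) holds. ∎

### A.3 Proof of Proposition 6.2

**(i) If $\mathcal A'\subset\mathcal D$ contains a point close to each of $\theta_1,\dots,\theta_N$, then $\mathcal A'\in\mathcal F$.**

Apply Lemma A.1 to the reference system with these points in place of $k_1,\dots,k_N$. Any superset of $\mathcal A'$ cuts $(s,e]$ into pieces, each of which lies within one reference segment. Let $I$ be such a piece, and $\mu$ the level of its segment. Splitting $I$ into $I_1$ and $I_2$ reduces $R$ by at most
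$$
|I_1|(\bar X_{I_1}-\mu)^2+|I_2|(\bar X_{I_2}-\mu)^2\le2w^2 .
$$
Since $R\ge cn/3$, the logarithmic term in (3) falls by at most $3w^2/c<\xi$. So SC strictly increases.

**(ii) We have $m^*\ge|\{j:\Delta_j\ge80C_1\xi\}|$.**

Let $\mathcal A\in\mathcal F$ and $\Delta_j\ge80C_1\xi$. Put $h_j=\frac12\min(|S_{j-1}|,|S_j|)$, so that $d_j^2h_j\ge40C_1\xi$ by (9). The sets $\{a:|a-k_j|<h_j\}$ are disjoint for different $j$, so it suffices to show that $\mathcal A$ meets this one.

If it does not, one piece of the partition defined by $\mathcal A$ meets both $S_{j-1}$ and $S_j$ in at least $h_j$ points. Its fitted level $v$ satisfies $|v-\mu_i|\ge|d_j|/2$ for some $i\in\{j-1,j\}$. Let $I$ be its intersection with $S_i$. Replacing $v$ by $\bar X_I$ on $I$ needs at most two further candidates, both reference points. By Lemma A.1, it reduces the residual sum of squares by
$$
|I|(v-\bar X_I)^2\ge\big(\sqrt{10C_1\xi}-w\big)^2>2C_1\xi .
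$$
This contradicts (8), since no superset of $\mathcal A$ has a smaller SC.

**(iii) Every minimiser is admissible.**

Let $\mathcal A=\{\hat k_j:j\in\mathcal L\}$ be a minimiser, and put
$$
\mathcal A'=\mathcal A\cup\{k_j:1\le j\le N,\ j\notin\mathcal L\}.
$$
By (i), $\mathcal A'\in\mathcal F$. For $1<j<N$ we have $\Delta_j\ge D/2$. So (ii) gives $|\mathcal A'|=N\le m^*+2$, and Proposition 6.1 shows that $\mathcal A$ omits at most the first and last elements of $\mathcal A'$. Thus $\mathcal A$ is admissible, and any set returned by (C2) is a minimiser.

If $(s,e)=(0,n)$, then $\Delta_j\ge D/2$ for every $j$. Hence $\mathcal A=\mathcal A'\in\mathcal F$ and $m^*=N$, so (C2′) also returns a minimiser. ∎

## B Proof of Proposition 4.1

Candidates from one pair $(G,G')$ are more than $\eta\min(G,G')$ apart. The bandwidths grow geometrically, and each occurs in a bounded number of pairs. Hence $|\mathcal K|=O(n/G_0)$, which gives Assumption 3.2(b).

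For part (a), we use the triangular shape of the MOSUM signal, as in Eichinger and Kirch (2018). Work on the event where Assumption 2.1(a) holds and the first bound in (2) holds with $a_n=\rho$ at all the anchors. Fix $j$ and the symmetric pair with $G=G(j)$. For $|b-\theta_j|\le G$,
$$
U_b:=-\operatorname{sign}(d_j)\sqrt{2G}\,T_b=|d_j|\,(G-|b-\theta_j|)+E_b,\qquad|E_b|\le2\omega\sqrt G=o(|d_j|G),
$$
uniformly in $j$.

Let $k$ be the leftmost maximiser of $|U_b|$ over this range. Then $U_k\ge U_{\theta_j}=(1+o(1))|d_j|G$, so $\ell=|k-\theta_j|=o(G)$. Since $\eta<1$, the $\eta G$-neighbourhood of $k$ lies in the range. Also $T_k^2\ge(1+o(1))c_MD/2$ and $D/\log n\to\infty$, so $k$ is a candidate.

The inequality $U_k\ge U_{\theta_j}$ reads $|d_j|\ell\le E_k-E_{\theta_j}$. The right-hand side combines three error sums of length $\ell$, anchored at $\theta_j-G$, $\theta_j$ and $\theta_j+G$, with coefficients of moduli $1$, $2$ and $1$. If $d_j^2\ell\ge\rho$, then (2) bounds it by $4|d_j|\ell/5$, a contradiction. Hence $d_j^2|k-\theta_j|<\rho$. ∎
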